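# ASYMPTOTICALLY SHARP STABILITY BOUNDS FOR REGULARIZED ORTHOGONAL MATCHING PURSUIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How stable is Regularized Orthogonal Matching Pursuit (ROMP)? For $s$-sparse signals and noise of norm $\eta$, the known theorems assume a restricted isometry constant of size $1/\sqrt{\log s}$ and give an error $O(\sqrt{\log s})\,\eta$. Both logarithms were conjectured to be unnecessary. Under the hypothesis of Nguyen and Tran, we lower the error to $O((\log s)^{1/4})\,\eta$ by letting ROMP select more indices before it halts. No stopping rule achieves a smaller order under this hypothesis, and the usual stop at $2s$ indices cannot beat $\sqrt{\log s}$. As $s\to\infty$, the threshold on $\delta_{2s}$ that guarantees recovery is asymptotic to $1/\sqrt{5\log_4 s}$ for the usual stop, and to $1/\sqrt{\log_4 s}$ with no limit on the number of indices. Hence both conjectures are false. For Gaussian matrices with $s$ and $n/s$ large, ROMP with $O(s\log s)$ indices has error $O_\varepsilon(\eta)$ from $(1+\varepsilon)s\log_2 s\,\ln(n/s)$ measurements. This number is asymptotically sharp when $n\ge s^4$ grows polynomially in $s$.

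***Index Terms*—** Compressed Sensing, Regularized Orthogonal Matching Pursuit, Restricted Isometry, Stability, Sharp Threshold.

## 1. INTRODUCTION

Compressed sensing seeks to reconstruct a signal $v\in\mathbb R^n$ with at most $s$ nonzero entries from observations

$$y=\Phi v+e,\qquad \|e\|_2\le\eta, \tag{1}$$

where $\Phi$ is an $m\times n$ matrix. Guarantees valid for all such signals are usually stated through the following quantity.

**Definition 1.** *The restricted isometry constant $\delta_k$ of $\Phi$ is the least $\delta\ge0$ such that $(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2$ for every $k$-sparse $x$.*

If $\delta_{4s}$ is below an absolute constant, $\ell_1$-minimization has error $O(\eta)$ [5]. Needell and Vershynin introduced ROMP as a greedy method with similar uniform guarantees [2]. Its stability was established by them [3] and by Nguyen and Tran [1]. These theorems lose a factor $\sqrt{\log s}$ both in the condition on $\Phi$ and in the error. It was conjectured in [1] that the first loss can be removed (see also [2, Remark 3 after Theorem 1.3]). The same was conjectured for the second loss in [3, Remark 3 after Corollary 1.3].

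Davenport and Wakin [4] later simplified the noiseless analysis, but kept the logarithm. Guarantees free of logarithms were found for other greedy methods, such as CoSaMP [6] and Orthogonal Matching Pursuit (OMP) run for a multiple of $s$ steps [7], [8]. They do not apply to ROMP, for which both questions have, to our knowledge, remained open.

We answer both questions. The iterations of ROMP are left unchanged. We vary only the *cap* $L$: the algorithm halts once it holds more than $Ls$ indices. The cap in [1] is $L=2$.

- Under the hypothesis of [1], a cap of order $\sqrt{\log s}$ gives error $O((\log s)^{1/4})\eta$. Under that hypothesis this order is optimal among all stopping rules, and any fixed cap has worst-case error at least of order $\sqrt{\log s}\,\eta$.
- For each fixed cap $L$, the threshold on $\delta_{2s}$ that guarantees recovery is asymptotic to $\sqrt{(L-1)/((L+3)\log_4 s)}$. Without a cap it is asymptotic to $1/\sqrt{\log_4 s}$.
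- For Gaussian matrices with $s$ and $n/s$ large, a cap of order $\log s$ removes the logarithm from the error, using the same order of measurements as the earlier theorems. Our leading constant is optimal when $n\ge s^4$ is polynomial in $s$.

The lower bounds also show that ROMP cannot match the guarantees in [6], [7].

The idea of running a greedy method longer is taken from work on OMP [7], [8]. The passage from the energy of a regularized set to its cardinality is from [2]. The main new step concerns the noise. The proofs in [1], [3] allow the whole noise vector to act against every iteration. We split it into orthogonal pieces, one per iteration, and so bound the number of iterations that it can spoil.

Section 2 fixes notation, Section 3 states the algorithm, and Section 4 recalls the known guarantees. Our results are in Section 5 and their proofs in Section 6. One matrix estimate is deferred to the appendix.

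## 2. NOTATION AND MATRIX TOOLS

Throughout, $s\ge2$, $T$ is the support of $v$, and

$$\Lambda=\lceil\log_4 s\rceil+1,\qquad \theta_L=\frac{L-1}{L+3},\qquad\theta_\infty=1 .$$

For an index set $I$, we write $x_{|I}$ for the restriction of $x$, $\mathbf 1_I$ for the indicator vector, and $\Phi_I$ for the submatrix of columns in $I$. The orthogonal projection onto the range of $\Phi_I$ is $P_I$, and $Q_I=\mathrm{Id}-P_I$. The pseudo-inverse is $\Phi_I^\dagger$, and $\|\cdot\|$ is the operator norm. *Energy* means squared Euclidean norm.

Definition 1 implies $\|\Phi_A^*\Phi_B\|\le\delta_{2s}$ for disjoint $A,B$ of size at most $s$. We also use these standard facts (see [10, Chapters 8 and 9] and [11, Chapters 3 and 5]).

**Proposition 1.** *There are absolute constants $C,c>0$ for which the following hold.*

1. *If $\Phi$ has independent $N(0,1/m)$ entries, $k\le n$, $0<\zeta<1$ and $m\ge C\zeta^{-2}k\ln(en/k)$, then $\delta_k\le\zeta$ with probability at least $1-2\exp(-c\zeta^2m)$.*
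2. *An $s\times s$ standard Gaussian matrix $G$ has $\mathbb E\|G\|\le2\sqrt s$.*
3. *A $1$-Lipschitz function $F$ of a standard Gaussian vector has variance at most $1$, and $\mathbb P(F>\mathbb EF+x)\le \exp(-x^2/2)$ for $x>0$.*

## 3. ALGORITHM

**ROMP with cap $L$**

INPUT: $\Phi$, $y$, the sparsity $s$, and $L\in\{2,3,\dots\}\cup\{\infty\}$.

OUTPUT: an estimate $v^\sharp$.

PROCEDURE: Start with $t=0$ and $I_0=\emptyset$.

1. ***Project***: The iterate $v^t$ equals $\Phi_{I_t}^\dagger y$ on $I_t$ and zero elsewhere. Put $r_t=Q_{I_t}y$ and $u=\Phi^*r_t$.
2. ***Stop***: If $u=0$ or $|I_t|>Ls$, return $v^\sharp=v^t$.
3. ***Identify***: Let $J$ index the $s$ nonzero entries of $u$ of largest magnitude, or all nonzero entries if there are fewer.
4. ***Regularize***: Call a set *comparable* if $|u(i)|\le2|u(j)|$ for all its elements $i,j$. Let $J_0$ be a comparable subset of $J$ on which $u$ has maximal energy.
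5. ***Update***: Put $I_{t+1}=I_t\cup J_0$, increase $t$, and return to step 1.

Ties may be broken arbitrarily. Since $u$ vanishes on $I_t$, no index is selected twice. The algorithm does not use $\eta$.

## 4. KNOWN RECOVERY GUARANTEES

The main theorem of Nguyen and Tran [1, Theorem 2] assumes

$$\delta_{2s}<\frac1{2+5.6\sqrt{\log s}}. \tag{2}$$

We read the logarithm as natural, which makes (2) weaker than with base 2. Their algorithm halts when the residual is below a multiple of $\eta$, or at the cap $L=2$. In the second case their error bound is at least of order $\sqrt{\log s}\,\eta$.

Needell and Vershynin [3, Theorem 1.2] halt after $s$ iterations or when $|I_t|\ge2s$. They prove the bound $104\sqrt{\log s}\,\eta$ when $\delta_{4s}$ is at most a small multiple of $1/\sqrt{\log s}$.

For $e=0$, Davenport and Wakin [4, Theorem 4.2] prove exact recovery when $\delta_{3s}\le0.13/\sqrt{\log_2s}$. Their proof allows the constant to approach about $0.18$ as $s\to\infty$.

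## 5. RECOVERY FROM NOISY OBSERVATIONS

### 5.1. With sparse signals

**Theorem 1.** *Let $\delta_{2s}\le\delta$, and let $1\le h<L$ be integers such that*

$$\mu=1-(L+1)\delta>0,\qquad \kappa=\sqrt{\frac h{h+4}}-\frac{\delta\sqrt\Lambda}{\mu}>0 .$$

*For every $s$-sparse $v$ and every $y$ as in (1), ROMP with cap $L$ halts with a residual of norm at most $K\eta$, and*

$$\|v-v^\sharp\|_2\le\frac{K+1}{\sqrt\mu}\,\eta,\qquad\text{where}\quad K^2=1+\frac{(1+\delta)\Lambda}{\mu\kappa^2(L-h)} . \tag{3}$$

The integer $h$ belongs to the analysis only. The gain from a larger cap is the divisor $L-h$. One may also stop early when $\|r_t\|_2\le K'\eta$, as in [1]. The error at such a stop is at most $(K'+1)\eta/\sqrt\mu$.

**Corollary 1.** *For finite $L$, the conclusion of Theorem 1 holds with $h=L-1$ whenever*

$$\delta_{2s}\le\delta<\frac1{L+1+\sqrt{\Lambda/\theta_L}} .$$

*In particular, recovery is then exact if $e=0$.*

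For the original cap $L=2$ the right side is $1/(3+\sqrt{5\Lambda})\sim\sqrt{0.4/\log_2s}$. It exceeds the bound in (2) for every $s\ge2$.

**Corollary 2.** *Suppose $\delta_{2s}\le1/(4.7\sqrt\Lambda)$, which is implied by (2). For every $s$-sparse $v$, ROMP with cap $\lceil\sqrt\Lambda\,\rceil$ satisfies*

$$\|v-v^\sharp\|_2\le50\,\Lambda^{1/4}\,\eta .$$

For large $s$, the same order is available for $\delta_{2s}$ up to any fixed fraction of $1/\sqrt\Lambda$.

**Corollary 3.** *Let $0<\varepsilon<1$, $\delta>0$ and $\delta_{2s}\le\delta\le\min\{(1-\varepsilon)/\sqrt\Lambda,\ \varepsilon^2/44\}$. Let $v$ be $s$-sparse.*

*(a) With cap $L=\lfloor\varepsilon/(2\delta)\rfloor-1$,*

$$\|v-v^\sharp\|_2\le\Big(3+17\sqrt{\delta\Lambda/\varepsilon^3}\Big)\eta .$$

*(b) Put $L'=L+\lceil3\Lambda\ln(1+131\delta\Lambda/\varepsilon^3)\rceil$. If also $\delta_{(L'+2)s}\le1/2$, then the cap $L'$ gives $\|v-v^\sharp\|_2\le3.5\,\eta$.*

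The next theorem gives matching lower bounds. They hold however ties are broken.

**Theorem 2.** *(a) Fix $L\in\{2,3,\dots\}\cup\{\infty\}$ and $\varepsilon>0$. For all large $s$ there are an $s$-sparse $v$ and a matrix with $\delta_{2s}\le(1+\varepsilon)\sqrt{\theta_L/\Lambda}$ such that no iterate of ROMP with cap $L$ on $y=\Phi v$ equals $v$.*

*In (b) and (c), let $s\ge16$ and $p=\lfloor\log_4s\rfloor-1$.*

*(b) For every finite $L$ there are $v$ with $|T|\le s/2$ and $e\ne0$ such that, for $\Phi=\mathrm{Id}$, every iterate of ROMP with cap $L$ has*

$$\|v-v^t\|_2\ge\sqrt{p/(4L)}\;\|e\|_2 .$$

*(c) For every $\delta\in(0,1)$ there are a matrix with $\delta_{2s}\le\delta$, a signal with $|T|\le s/2$, and $e\neq0$ such that every iterate of ROMP with cap $\infty$ has*

$$\|v-v^t\|_2\ge\sqrt{p\delta/12}\;\|e\|_2 .$$

Corollary 1 and part (a) show that the threshold for a fixed cap is $(1+o(1))\sqrt{\theta_L/\log_4s}$. This also holds for $L=\infty$, because $\theta_L\to1$ and a capped run that ends with zero residual is also an uncapped run. Thus the conjecture of [1] fails for every stopping rule.

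Part (b) with $L=2$ refutes the conjecture of [3], since the algorithm there halts no later than ours.

The example $\Phi=\mathrm{Id}$, $e=-v$ gives error $\|e\|_2$. Together with part (c), it shows that for fixed $\varepsilon$ and in the range of Corollary 3, the best worst-case error over all stopping rules has order $\sqrt{1+\delta\log s}\,\eta$.

The matrices constructed for Theorem 2 are square. Taking a direct sum with a wide matrix of smaller $\delta_{2s}$ makes them underdetermined without changing the run.

For Gaussian matrices the error can be made independent of $s$.

**Theorem 3.** *Let $\Phi$ have independent $N(0,1/m)$ entries, fix $\varepsilon\in(0,1)$, and put*

$$m_*=s\,\log_2s\,\ln(n/s).$$

*(a) There are $c_\varepsilon,C_\varepsilon>0$ with the following property. Suppose $s\ge C_\varepsilon$, $n\ge C_\varepsilon s$ and $m\ge(1+\varepsilon)m_*$. With probability at least $1-\exp(-s)$, ROMP with cap $\lfloor c_\varepsilon\Lambda\rfloor$ satisfies $\|v-v^\sharp\|_2\le C_\varepsilon\|e\|_2$ simultaneously for all $s$-sparse $v$ and all $e$.*

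*(b) Fix $R\ge4$. Let $s\to\infty$ with $s^4\le n\le s^R$ and $m\le(1-\varepsilon)m_*$. There is a nonrandom $s$-sparse $v$ such that, with probability $1-o(1)$, no iterate of ROMP with cap $\infty$ on $y=\Phi v$ equals $v$.*

### 5.2. With compressible signals

Let $v_q$ keep the $q$ largest entries of $v$ in magnitude. The reduction used in [1], [3] transfers each of our upper bounds to arbitrary signals.

**Corollary 4.** *Let $s=2q$. Suppose that, for given $\Phi$ and $L$, ROMP has error at most $C\|e\|_2$ for all $s$-sparse signals and all $e$. Then for every $v\in\mathbb R^n$ and every $y$ as in (1),*

$$\|v-v^\sharp\|_2\le C\eta+\big(1+C\sqrt{1+\delta_s}\big)\frac{\|v-v_q\|_1}{\sqrt q}.$$

## 6. PROOFS OF THEOREMS 1, 2 AND 3

### 6.1. Theorem 1

We first sharpen the regularization lemma [2, Lemma 3.7].

**Lemma 1.** *At every iteration, $\|u_{|J}\|_2^2\le\Lambda\|u_{|J_0}\|_2^2$.*

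*Proof.* Put $U=\|u_{|J_0}\|_2$. Singletons are comparable, so $|u(j)|\le U$ on $J$. For $l=1,\dots,\Lambda-1$, the set $\{j\in J:2^{-l}U<|u(j)|\le2^{1-l}U\}$ is comparable and hence has energy at most $U^2$. The rest of $J$ has energy at most $s4^{1-\Lambda}U^2\le U^2$. □

Next we measure how strongly the missing part of the support can point to wrong columns. For sets $T,H,W$ with $W\cap(H\cup T)=\emptyset$, put $S=T\setminus H$ and define the *leakage*

$$\gamma(T,H,W)=\big\|\Phi_W^*Q_H\Phi_S\,(\Phi_S^*Q_H\Phi_S)^{-1}\big\| .$$

It is zero if $S$ or $W$ is empty. For finite $L$, a *chain of length $B$* is a list of sets $(T;H_1,W_1,\dots,H_B,W_B)$ with

$$|T|,|W_b|\le s,\quad |H_b|\le Ls,\quad W_b\cap(H_b\cup T)=\emptyset,\quad H_b\cup W_b\subset H_{b+1}\ \ (b<B).$$

**Lemma 2.** *Let $1\le h<L$ be integers, $B=L-h$, $\mu,\nu>0$ and $\gamma\ge0$. Assume that*

1. *$\|\Phi x\|_2^2\ge\mu\|x\|_2^2$ for all $(L+2)s$-sparse $x$;*
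2. *$\|\Phi x\|_2^2\le\nu\|x\|_2^2$ for all $s$-sparse $x$;*
3. *every chain of length $B$ has $\sum_b\gamma(T,H_b,W_b)^2\le B\gamma^2$;*
4. *$\kappa=\sqrt{h/(h+4)}-\gamma\sqrt\Lambda>0$.*

*Put $K^2=1+\nu\Lambda/(\mu\kappa^2B)$. For every $s$-sparse $v$, ROMP with cap $L$ ends with residual norm at most $K\eta$ and error at most $(K+1)\eta/\sqrt\mu$.*

*Proof.* At all times, including the last, $|I_t\cup T|\le(L+2)s$. Since $\Phi(v-v^t)=r_t-e$, assumption 1 gives $\|v-v^t\|_2\le(\|r_t\|_2+\eta)/\sqrt\mu$. It is therefore enough to bound the final residual.

*Step 1: splitting the residual.* Fix $t$ and put

$$S=T\setminus I_t,\qquad G=\Phi_S^*Q_{I_t}\Phi_S,\qquad e_t=Q_{I_t\cup T}\,y=Q_{I_t\cup T}\,e .$$

For any $x$ we have $Q_{I_t}\Phi_Sx=\Phi x'$, where $x'$ is supported on $I_t\cup S$ and $x'_{|S}=x$. Hence $G\succeq\mu\,\mathrm{Id}$. The same argument shows that the leakages in assumption 3 are well defined.

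The projection $P_{I_t\cup T}-P_{I_t}$ has the same range as $Q_{I_t}\Phi_S$. So for some $z$ we have the orthogonal decomposition

$$r_t=Q_{I_t}\Phi_Sz+e_t. \tag{4}$$

As $\Phi_S^*e_t=0$, it follows that $u_{|S}=Gz$ and

$$\|r_t\|_2^2=z^*Gz+\|e_t\|_2^2\le\|u_{|S}\|_2^2/\mu+\eta^2 .$$

If ROMP halts with $u=0$, this finishes the proof. Assume from now on that it halts with more than $Ls$ indices.

For each executed iteration put $U_t=\|u_{|J_0}\|_2>0$. Since $|S|\le s$, we have $\|u_{|S}\|_2\le\|u_{|J}\|_2$. Lemma 1 gives

$$\|u_{|S}\|_2\le\sqrt\Lambda\,U_t,\qquad \|r_t\|_2^2\le\eta^2+\Lambda U_t^2/\mu. \tag{5}$$

*Step 2: splitting the noise.* Put $\eta_t=\|e_t-e_{t+1}\|_2$. The sets $I_t\cup T$ are nested, so the vectors $e_t-e_{t+1}$ are projections of $e$ onto mutually orthogonal subspaces. Thus

$$\sum_t\eta_t^2\le\eta^2. \tag{6}$$

Let $W=J_0\setminus T$ and $\gamma_t=\gamma(T,I_t,W)$. Because $W\subset I_{t+1}$, we have $\Phi_W^*e_{t+1}=0$. By (4),

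$$u_{|W}=\Phi_W^*Q_{I_t}\Phi_SG^{-1}u_{|S}+\Phi_W^*(e_t-e_{t+1}).$$

Hence, by (5) and assumption 2,

$$\|u_{|W}\|_2\le\gamma_t\sqrt\Lambda\,U_t+\sqrt\nu\,\eta_t. \tag{7}$$

*Step 3: counting.* Put $\beta=\sqrt{h/(h+4)}$. Call an iteration *bad* if $\|u_{|W}\|_2>\beta U_t$. At any other iteration, $\|u_{|W}\|_2^2\le\frac h4\|u_{|J_0\cap T}\|_2^2$. With $a=\min_{j\in J_0}|u(j)|>0$, comparability then gives

$$a^2|W|\le\tfrac h4\cdot4a^2|J_0\cap T| .$$

So the iterations that are not bad select at most $hs$ indices outside $T$ in total. Each bad iteration selects at most $s$ such indices, and $|T|\le s$. More than $Ls$ indices are selected, so there are at least $L-h=B$ bad iterations.

Choose $B$ of them. Their sets $I_t$ and $J_0\setminus T$ form a chain. Let $U$ be the least $U_t$ among them. By (7), each satisfies

$$\beta<\gamma_t\sqrt\Lambda+\sqrt\nu\,\eta_t/U .$$

The triangle inequality in $\mathbb R^B$, assumption 3 and (6) yield

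$$\beta\sqrt B\le\gamma\sqrt{\Lambda B}+\sqrt\nu\,\eta/U .$$

Thus $U^2\le\nu\eta^2/(\kappa^2B)$. By (5), $\|r_t\|_2\le K\eta$ at the iteration attaining $U$. Residual norms never increase, so the lemma follows. □

The hypotheses of Lemma 2 can be checked from $\delta_{2s}$ alone. The proof of the next lemma is in the appendix.

**Lemma 3.** *Let $\delta_{2s}\le\delta$. Then $\delta_{ps}\le(p-1)\delta$ for every integer $p\ge2$. If $L\ge2$ and $\mu=1-(L+1)\delta>0$, then $\gamma(T,H,W)\le\delta/\mu$ whenever $|T|,|W|\le s$ and $|H|\le Ls$.*

*Proof of Theorem 1.* By Lemma 3, Lemma 2 applies with $\mu=1-(L+1)\delta$, $\nu=1+\delta$ and $\gamma=\delta/\mu$. □

### 6.2. The corollaries

*Corollary 1.* For $h=L-1$ we have $h/(h+4)=\theta_L$. The stated bound on $\delta$ is equivalent to $\delta\sqrt\Lambda<\mu\sqrt{\theta_L}$, which gives $\mu,\kappa>0$. □

*Corollary 2.* We first check that $2+5.6\sqrt{\ln s}\ge4.7\sqrt\Lambda$. If $\Lambda=2$, the left side is at least $6.66$ and the right side is below $6.65$. If $\Lambda\ge3$, then $\ln s\ge(\Lambda-2)\ln4$, so the left side is at least $2+6.59\sqrt{\Lambda-2}$. This exceeds $4.7\sqrt\Lambda$ at $\Lambda=3$ and has the larger derivative. Since also $4.7\sqrt\Lambda>3+\sqrt{5\Lambda}$, the comparison after Corollary 1 follows too.

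Now take $\delta=1/(4.7\sqrt\Lambda)\le0.151$, $L=\lceil\sqrt\Lambda\,\rceil$ and $h=1$. Then $L+1\le3\sqrt{\Lambda/2}$ and $L-1\ge\sqrt\Lambda/2$. Hence $\mu\ge0.548$, $\kappa\ge0.058$ and $K^2\le1250\sqrt\Lambda$. Substitution in (3) gives the bound. □

*Corollary 3.* Take $h=\lceil8/\varepsilon\rceil$. Then $\mu\ge1-\varepsilon/2$, and

$$\kappa\ge1-\frac2h-\frac{1-\varepsilon}{1-\varepsilon/2}\ge\frac\varepsilon4,\qquad L-h\ge\frac\varepsilon{2\delta}-\frac{11}\varepsilon\ge\frac\varepsilon{4\delta}.$$

Thus $K^2\le1+131\delta\Lambda/\varepsilon^3$, and (3) gives (a).

For (b), Step 1 of Lemma 2 applies to the run with cap $L'$, with $\mu=1/2$. If that run halts with $u=0$, its residual is at most $\eta$. Otherwise it makes at least $L'-L$ iterations after first exceeding $Ls$ indices, and at that moment the residual is at most $K\eta$. Since $\Phi_{J_0}^*r_{t+1}=0$ and $\|\Phi_{J_0}\|^2\le3/2$, inequality (5) gives

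$$\|r_t\|_2^2-\|r_{t+1}\|_2^2=\|r_t-r_{t+1}\|_2^2\ge\tfrac23U_t^2\ge\frac{\|r_t\|_2^2-\eta^2}{3\Lambda}.$$

The final residual $r$ therefore satisfies

$$\|r\|_2^2-\eta^2\le K^2\eta^2\exp\!\big(-(L'-L)/(3\Lambda)\big)\le\eta^2 .$$

In both cases the error is at most $\sqrt2(\sqrt2+1)\eta\le3.5\eta$. □

*Corollary 4.* Split $v$ into blocks $b_1,b_2,\dots$ of $q$ entries in order of decreasing magnitude. Then $\|b_i\|_2\le\|b_{i-1}\|_1/\sqrt q$, so

$$\sum_{i\ge3}\|b_i\|_2\le\rho:=\|v-v_q\|_1/\sqrt q .$$

Hence $\|v-v_s\|_2\le\rho$ and $\|\Phi(v-v_s)\|_2\le\sqrt{1+\delta_s}\,\rho$. Apply the hypothesis to the signal $v_s$ with noise $e+\Phi(v-v_s)$, and use the triangle inequality. □

### 6.3. Theorem 2

A *staircase* is a vector $w$ supported on $p$ disjoint *levels* of sizes $k_1,\dots,k_p$ with $k_{j+1}>4k_j$, and equal to $k_j^{-1/2}$ on level $j$. Each level has energy $1$, so $\|w\|_2^2=p$. Entries on different levels are not comparable. In this subsection $k_j=(4^j-1)/3$, so the support has size $k<4^{p+1}/9$.

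*Proof of (b).* Let $v=w$ be the staircase with $p=\lfloor\log_4s\rfloor-1$ levels. Then $k<s/9$ and $k_p<s/12$. Take disjoint sets $D_1,\dots,D_M$ of size $g=s-k$ outside $T$, and put

$$e=\sum_{i=1}^Mc_i\mathbf 1_{D_i},\qquad \sqrt{2/s}>c_1>\dots>c_M>\sqrt{9/(8s)} .$$

Then $\|e\|_2^2\le2M$, $gc_i^2>1$ and $2c_i<k_p^{-1/2}$. If $\Phi=\mathrm{Id}$ and $I_t=D_1\cup\dots\cup D_t$ with $t<M$, then

$$u=w+\sum_{i>t}c_i\mathbf 1_{D_i}. \tag{8}$$

Thus $J=T\cup D_{t+1}$. The maximal comparable subsets of $J$ are the levels and $D_{t+1}$, so $J_0=D_{t+1}$.

Take $M=2L$. Since $Mg>Ls$, ROMP halts before selecting any index of $T$. Every iterate has error at least $\sqrt p\ge\sqrt{p/(4L)}\,\|e\|_2$. □

*Proof of (c).* Use the same $w$ and $e$, with $M=\lceil5/\delta\rceil\le6/\delta$. Let $d$ be a unit vector supported on $\bigcup D_i$ whose nonzero entries have equal magnitude, with $\lfloor g/2\rfloor$ positive and $\lfloor g/2\rfloor$ negative entries in each $D_i$. Then $\|d\|_\infty^2\le2/(Ms)$. Define

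$$\Phi^{(\sigma)}=\mathrm{Id}-dd^*+\sigma wd^* .$$

At $\sigma=0$ the Gram matrix is $\mathrm{Id}-dd^*$, so $\delta_{2s}\le2s\|d\|_\infty^2\le4/M<\delta$. The bound $\delta_{2s}<\delta$ persists for small $\sigma$. For every $\sigma$ we have $y=w+e$.

The symmetric matrix $\Phi^{(0)}$ fixes $w$ and each $\mathbf 1_{D_i}$. So at $\sigma=0$, the right side of (8) differs from $y$ by a vector in the span of the selected columns, and is orthogonal to those columns. It is therefore the residual, and (8) still holds.

The kernel of $\Phi^{(0)}$ is spanned by $d$. For $t<M$ the selected columns are thus independent, and $u$ is continuous in $\sigma$ at $0$. The inequalities that determine $J$ and $J_0$ are strict. Hence for small $\sigma>0$, ROMP again selects $D_1,\dots,D_M$ in turn.

The span of these columns contains $w=\Phi^{(\sigma)}d/\sigma$ and $e=\Phi^{(\sigma)}e$. So the residual vanishes, and ROMP halts with no index of $T$. Every iterate has error at least $\sqrt p\ge\sqrt{p\delta/12}\,\|e\|_2$. □

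*Proof of (a).* Fix $\theta$ with $\theta_L<\theta<(1+\varepsilon)^2\theta_L$. Put $M=\Lambda$ and $p=\lfloor\log_4(s/M^2)\rfloor$, so that $p\sim\Lambda$ and $k\le s/M^2$. The coordinates form $M$ groups. Group $i$ is a disjoint union $A_i\cup F_i\cup D_i$ of sets of sizes $k,f,g$, and $A_i$ carries a staircase $w_i$ with $p$ levels. The other parameters are as follows.

- If $L<\infty$, choose real numbers $a>L-1$ and $\lambda\in(1,2)$ with $\theta(1+\lambda^2/a)>1$. This is possible since $\theta_L(1+4/(L-1))=1$. Put $f=\lfloor s/M\rfloor-k$, $g=\lceil af\rceil$ and $d=0$.
- If $L=\infty$, put $\lambda=3/2$, $f=0$ and $g=2\lfloor s/4\rfloor$. Let $d$ have entries $\pm(Mg)^{-1/2}$ on $\bigcup D_i$, with sum zero on each $D_i$, and vanish elsewhere.

Set $c=\sqrt{\theta/g}$ and $\alpha=\sqrt{\theta/p}$. We have $c^2=O(M/s)$, $1/k_p\ge M^2/s$ and $\alpha\to0$. So in both cases, for large $s$,

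$$k+f+g\le s,\qquad 2\lambda c<k_p^{-1/2},\qquad c^2(\lambda^2f+g)>(1+\alpha^2)^2. \tag{9}$$

For small $\tau,\sigma>0$ define

$$E=\frac cp\sum_i\mathbf 1_{D_i}w_i^*,\qquad \Phi^{(\sigma)}=\mathrm{Id}-dd^*+E+\sigma w_Md^*,\qquad v=\sum_i\tau^i(w_i+\lambda c\mathbf 1_{F_i}).$$

The signal has $M(k+f)\le s$ nonzero entries. At $\sigma=0$ the Gram matrix is $\mathrm{Id}-dd^*+E+E^*+E^*E$. The nonzero rows and columns of $E$ have disjoint index sets, so $\|E+E^*\|=\|E\|=\alpha$. Therefore

$$\delta_{2s}\le\alpha+\alpha^2+2s\|d\|_\infty^2=(1+o(1))\sqrt{\theta/\Lambda}.$$

This gives the required bound on $\delta_{2s}$ for large $s$ and then small $\sigma$.

We now follow the run at $\sigma=0$, with $s$ fixed. Here $y=\sum_i\tau^iy_i$, where $y_i=w_i+\lambda c\mathbf 1_{F_i}+c\mathbf 1_{D_i}$. The vector $y_i$ lies in the span of the columns of group $i$, and $(\Phi^{(0)})^*y_i=y_i+\alpha^2w_i$ is supported on group $i$. Two kinds of state occur.

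*First kind: $I_t$ is the union of the groups before group $i$.* The residual is $\sum_{j\ge i}\tau^jy_j$, so

$$\tau^{-i}u=(1+\alpha^2)w_i+\lambda c\mathbf 1_{F_i}+c\mathbf 1_{D_i}+O(\tau).$$

By (9), $J_0=F_i\cup D_i$ for small $\tau$.

*Second kind: $I_t$ also contains $F_i\cup D_i$ and a proper, possibly empty, subfamily of the levels of $A_i$.* Let $w'$ be the unselected part of $w_i$. The selected columns span $\mathbf 1_{F_i}$ and $\mathbf 1_{D_i}$, and hence also $w_i-w'$. Moreover $(\Phi^{(0)})^*w'=w'$. The residual is thus $\tau^iw'+\sum_{j>i}\tau^jy_j$, and $\tau^{-i}u=w'+O(\tau)$. For small $\tau$, $J_0$ is one of the remaining levels of $A_i$.

There are finitely many states, so one $\tau$ serves for all of them. ROMP therefore treats the groups in order, and selects $F_i\cup D_i$ before any index of $A_i$.

If $L<\infty$, the matrix does not depend on $\sigma$, and $M(f+g)\sim(1+a)s$ exceeds $Ls$ for large $s$. ROMP reaches the cap before selecting an index of $A_M$.

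If $L=\infty$, the kernel of $\Phi^{(0)}$ is spanned by $d$, so the selected columns are independent as long as $D_M$ is unselected. By continuity, the description above remains valid for small $\sigma>0$, up to and including the selection of $D_M$. The selected columns then span $y_1,\dots,y_{M-1}$, $\mathbf 1_{D_M}$ and $w_M=\Phi^{(\sigma)}d/\sigma$. The residual is zero, and ROMP halts without any index of $A_M$. □

### 6.4. Theorem 3

*Proof of (a).* Choose $\zeta\in(0,1)$ and an integer $h\ge1$, depending only on $\varepsilon$, with

$$\frac h{h+4}>\frac1{(1+\varepsilon)(1-\zeta)}. \tag{10}$$

Put $L=\lfloor c_\varepsilon\Lambda\rfloor$, $B=L-h$ and $N=(L+2)s$. Take $c_\varepsilon$ small, and then $s$ and $n/s$ large. Proposition 1 with $k=\min(N,n)$ gives $\delta_N\le\zeta$, except with probability $2\exp(-c\zeta^2m)$. Assumptions 1 and 2 of Lemma 2 then hold with $\mu=1-\zeta$ and $\nu=1+\zeta$.

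For assumption 3, fix a chain and put

$$X_b=\sqrt m\,\big\|\Phi_{W_b}^*(P_{H_b\cup T}-P_{H_b})\big\| .$$

The columns in $H_b\cup T$ determine $X_1,\dots,X_{b-1}$ and the projection in $X_b$, whose rank is at most $s$. They are independent of $\Phi_{W_b}$. Conditionally on them, $X_b$ is stochastically dominated by the norm of an $s\times s$ standard Gaussian matrix.

By successive conditioning, $(\sum X_b^2)^{1/2}$ is stochastically dominated by $F=(\sum\|G_b\|^2)^{1/2}$, where the $G_b$ are independent matrices of this kind. The function $F$ is $1$-Lipschitz, and $\mathbb EF^2\le B(4s+1)\le5Bs$ by Proposition 1. Hence

$$\Big(\sum_bX_b^2\Big)^{1/2}\le\sqrt{5Bs}+\sqrt{2N\big(2+\ln(3n/s)\big)} \tag{11}$$

fails with probability at most $(3n/s)^{-N}\exp(-2N)$.

A chain is determined by the set $T\cup H_B\cup W_B$, of size at most $N$, and two labels on each of its elements. The first label is the least $b$ for which the element is in $H_b$, or $B+1$ if there is none. The second says whether it lies in $T$, in some $W_b$, or in neither. There are $3(B+1)\le3N/s$ pairs of labels, so the number of chains is at most

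$$\sum_{j\le N}\frac{(3Nn/s)^j}{j!}\le(3n/s)^N\exp(N).$$

Thus (11) holds for all chains, except with probability $\exp(-N)$.

With $S=T\setminus H_b$, the matrix $Q_{H_b}\Phi_S(\Phi_S^*Q_{H_b}\Phi_S)^{-1}$ has norm at most $\mu^{-1/2}$. Its range is that of $P_{H_b\cup T}-P_{H_b}$. So $\gamma(T,H_b,W_b)\le X_b/\sqrt{m\mu}$, and assumption 3 holds with $\gamma$ equal to the right side of (11) divided by $\sqrt{Bm\mu}$.

As $s$ and $n/s$ tend to infinity, $N/B\sim s$ and $2\Lambda\sim\log_2s$. Therefore

$$\gamma^2\Lambda=(1+o(1))\frac{m_*}{m\mu}\le\frac{1+o(1)}{(1+\varepsilon)(1-\zeta)} .$$

By (10), $\kappa$ is eventually bounded below by a positive number depending only on $\varepsilon$. Also $\Lambda/B\to1/c_\varepsilon$. Lemma 2 gives the error bound, and the two failure probabilities sum to less than $\exp(-s)$ for large $s$. □

*Proof of (b).* Implied constants may depend on $\varepsilon$ and $R$. Note that $m=O(s\log^2s)$. Fix $\omega\in(0,1/10)$ with

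$$(1-\omega)^2\frac{\ln4}{\ln(4+\omega)}>1-\varepsilon. \tag{12}$$

Use staircases with $k_1=1$ and $k_{j+1}=\lceil(4+\omega)k_j\rceil$, taking the largest $p$ for which the support size $k$ is at most $s^{1-\omega}$. Then $p\sim(1-\omega)\log_{4+\omega}s$.

Let $M=\lceil\ln^5s\rceil$, and place such staircases $w_1,\dots,w_M$ on disjoint sets $T_1,\dots,T_M$. Let $w_{M+1}$ be the indicator of a further set $T_{M+1}$ of size $\lceil s/2\rceil$. Put $x^{(i)}=\sum_{j\le i}\tau_jw_j$, with $\tau_j>0$ to be chosen. The signal $v=x^{(M+1)}$ is $s$-sparse for large $s$. Let $I^{(i)}$ be the final index set of the uncapped run on $\Phi x^{(i)}$, with $I^{(0)}=\emptyset$.

*Step 1: choosing the scales.* Fix a signal and a set $I$ with $|I|<m$ that does not contain its support. Let $x$ be the part of the signal outside $I$, scaled to unit norm, and put $g=\Phi x$. At the index set $I$, the vector $u$ is a positive multiple of

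$$\tilde u=\sqrt m\,\Phi^*Q_Ig/\|Q_Ig\|_2 .$$

Decomposing $\Phi_{I^c}$ along $x$ and its orthogonal complement gives

$$\tilde u=\sqrt m\,\|Q_Ig\|_2\,x+Z, \tag{13}$$

where $Z$ is a standard Gaussian vector in $x^\perp\cap\mathbb R^{I^c}$, independent of $Q_Ig$. In particular $\tilde u_{|I^c}$ has a density.

Almost surely, then, a run halts exactly when it covers the support or holds at least $m$ indices. Also, almost surely no comparison it makes is an equality, so its choices survive small perturbations of the signal. We can thus choose nonrandom $\tau_1,\tau_2,\dots$ successively so that, with probability at least $1-1/s$, the run for $x^{(i)}$ passes through $I^{(i-1)}$.

*Step 2: independence.* We compare with a run on a submatrix, in the spirit of [9]. The run for $x^{(i-1)}$ has at most $m$ iterations, so its sets $J$ contain at most $ms$ indices in total. Columns outside the support of $x^{(i-1)}$ are exchangeable. Hence these sets meet $T_i$ with probability at most

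$$|T_i|\,ms/(n-s)=O(s^{-1}\log^2s).$$

Otherwise $I^{(i-1)}$ equals the final set $I$ of the run with the columns in $T_i$ deleted. This set $I$ is disjoint from $T_i$ and is determined by the columns outside $T_i$.

*Step 3: correlations at the start of a staircase.* Let $i\le M$, take $I$ as in Step 2, and consider the case $m'=m-|I|\ge s/2$. Define $\tilde u$ with $x=w_i/\sqrt p$, and let $\xi=\sqrt{2(1-\omega)\ln(n/s)}$. Outside an event of probability $O(1/s)$, the following hold:

(i) $\tilde u(j)=(1+o(1))\sqrt{m'/p}\;w_i(j)$, uniformly for $j\in T_i$.

(ii) $\tilde u(j)^2\le(\tfrac52+o(1))(m/m')\ln n$ for all $j\notin T_i$.

(iii) At least $s$ indices outside $T_i$ have $|\tilde u(j)|\ge\xi$.

For (i) and (ii), condition on the columns outside $T_i$. Then $m\|Q_Ig\|_2^2$ is chi-square with $m'$ degrees of freedom, and so equals $(1+o(1))m'$ with the required probability. On $T_i$, formula (13) still holds with Gaussian entries $Z(j)$ of variance at most $1$. These are all $O(\sqrt{\log s})$, whereas $\sqrt{m'/p}\,w_i(j)\ge s^{\omega/3}$. This gives (i).

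For $j\notin T_i$, let $\phi_j$ be column $j$. The variable $\sqrt m\,\phi_j^*Q_Ig$ is conditionally centered Gaussian with variance at most $\|\phi_j\|_2^2$. By chi-square concentration, all column norms are $1+o(1)$. A union bound gives (ii), at a further cost of $2n^{-1/4}\le2/s$ in probability.

For (iii), fix any set $I$ disjoint from $T_i$ with $|I|<m$. By (13), the entries of $\tilde u$ outside $I\cup T_i$ are independent standard Gaussians. The number with magnitude at least $\xi$ is binomial, with mean at least a constant times $s(n/s)^\omega/\xi$. This mean exceeds $s^{1+2\omega}$ for large $s$. By Chernoff's bound, the number is below $s$ with probability at most $\exp(-s^{1+2\omega}/8)$. There are at most $n^m=\exp(O(s\log^3s))$ sets $I$, so a union bound gives (iii).

*Step 4: the next iteration selects many indices.* By (i)–(iii), $J$ consists of $T_i$ and a set $V$ of $s-k$ other indices. The magnitudes on $V$ lie between $\xi$ and $O(\xi\log s)$. No entry on $V$ is comparable with an entry on $T_i$, and entries on different levels of $T_i$ are not comparable. Each level has energy $(1+o(1))m'/p$.

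Let $\mathcal E$ be the largest energy of a comparable subset of $V$. At most $\mathcal E/(4^l\xi^2)$ entries on $V$ have magnitude in $[2^l\xi,2^{l+1}\xi)$. Summing over $l\ge0$ gives

$$\mathcal E\ge\tfrac34(s-k)\xi^2. \tag{14}$$

If $m'\ge m/2$, then (ii) and $4\xi^2\ge6(1-\omega)\ln n$ show that $V$ itself is comparable, so $\mathcal E\ge(s-k)\xi^2$. Using (14) when $m'<m/2$, we obtain in all cases

$$\mathcal E\ge\frac{m'}m(s-k)\xi^2=(1+o(1))\,\frac{m'}p\cdot\frac{m_*}m\cdot(1-\omega)^2\frac{\ln4}{\ln(4+\omega)} .$$

By (12), this exceeds the energy of every level. Hence $J_0\subset V$. By (14) and the upper bound on the magnitudes on $V$, $|J_0|\ge c's/\log^2s$ for a constant $c'>0$.

*Step 5: conclusion.* The exceptional events for all $i$ have total probability $O(Ms^{-1}\log^2s)=o(1)$. Outside them the sets $I^{(i)}$ increase with $i$.

Suppose $i\le M$ and $|I^{(i-1)}|\le m-s/2$. Then $I^{(i-1)}$ covers the support of $x^{(i-1)}$, so Step 4 describes the next iteration of the run for $x^{(i)}$. Thus $|I^{(i)}|\ge|I^{(i-1)}|+c's/\log^2s$. Since $Mc's/\log^2s>m$ for large $s$, we must have $|I^{(M)}|>m-s/2$.

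The run for $v$ passes through $I^{(M)}$, which is disjoint from $T_{M+1}$. So any of its index sets that contains $T$ has more than $m$ elements. For a fixed $I\supset T$ with $|I|>m$, the vector $\Phi_I^\dagger\Phi v$ is the projection of $v_{|I}$ onto a uniformly random proper subspace of $\mathbb R^I$. Almost surely it differs from $v_{|I}$. There are finitely many such $I$, so no iterate equals $v$. □

## 7. APPENDIX

We prove Lemma 3. Bounds like Part 1 appear in [6], [12], and we include a proof for completeness. Part 2 adapts the estimate for projected matrices in [4, Lemma 3.2] to sets larger than the order of the isometry constant.

PART 1: Put $q(x)=\|\Phi x\|_2^2-\|x\|_2^2$. Write a $ps$-sparse vector as $x=x_1+\dots+x_p$, with $s$-sparse terms of disjoint supports. For $a=p/(2p-2)\in(1/2,1]$, expansion gives

$$q(x)=\sum_{i<j}\big[a\,q(x_i+x_j)-(1-a)\,q(x_i-x_j)\big].$$

Therefore $|q(x)|\le\delta\sum_{i<j}(\|x_i\|_2^2+\|x_j\|_2^2)=(p-1)\delta\|x\|_2^2$.

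PART 2: Let $S=T\setminus H$ and $V=S\cup W$. The matrix $\Phi_H^*\Phi_V$ consists of at most $2L$ blocks of norm at most $\delta$, so $\|\Phi_H^*\Phi_V\|^2\le2L\delta^2$. By Part 1, $\Phi_H^*\Phi_H\succeq(\mu+2\delta)\mathrm{Id}$. Hence the matrix

$$\Gamma=\Phi_V^*Q_H\Phi_V=\Phi_V^*\Phi_V-\Phi_V^*\Phi_H(\Phi_H^*\Phi_H)^{-1}\Phi_H^*\Phi_V$$

has eigenvalues at most $1+\delta$ and at least

$$1-\delta-\frac{2L\delta^2}{\mu+2\delta}=(1+\delta)\frac\mu{\mu+2\delta}.$$

Dividing by the midpoint of this interval, we see that $\Gamma$ is a positive multiple of $\mathrm{Id}+E$, with $\|E\|\le\rho:=\delta/(\mu+\delta)$. In terms of the blocks of $E$,

$$\gamma(T,H,W)=\|E_{WS}(\mathrm{Id}+E_{SS})^{-1}\|\le\frac\rho{1-\rho}=\frac\delta\mu .\qquad\square$$
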